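\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\par\smallskip\noindent{\em Proof of #1:}}{\hfill$\blacksquare$\par\smallskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}

\begin{document}

\title{Conal loops and the attractors of\\ differentially positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forni and Sepulchre conjectured that almost every bounded trajectory of a strictly differentially positive system has a simple limit set. The paper relates the question to conal loops, the closed curves tangent to the interior of the cone field. If no conal loop is null-homologous, almost every trajectory converges to a fixed point or a hyperbolic limit cycle. If some conal loop deforms into its own double through conal loops, and the dimension is at least five, then some system is eventually strictly differentially positive, for the given cone field, near a hyperbolic strange attractor. For smooth strictly convex cones it is strictly differentially positive there. For left-invariant cone fields on Lie groups the two conditions on loops are complementary. This decides the conjecture, for systems on forward invariant regions, for every smooth strictly convex invariant cone field on a Lie group of dimension at least five. It holds on tori and cylinders, and fails for every such cone field on $SE(3)$, however narrow.
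\end{abstract}

\section{Introduction}

A strongly monotone system preserves a constant cone, and almost all of its bounded trajectories approach equilibria \cite{Hirsch1985}. The conclusion follows from the cone alone, with no further knowledge of the dynamics. Forni and Sepulchre \cite{FS} introduced differential positivity to obtain a theory of the same kind that leaves room for oscillations. The cone may now vary from point to point on a manifold, and it is preserved by the linearized flow. They conjectured \cite[Conjecture 1]{FS} that strict differential positivity and boundedness force almost every limit set to be \emph{simple}: a fixed point, a limit cycle, or a set of fixed points and connecting arcs.

The available results cover two situations. In the first, the cone field has no closed conal curves. Forni \cite{Forni2015} treats compact regions from which every conal curve exits. Niu and Wang \cite{NW} and Niu, Wang and Zhang \cite{NWZ} prove generic and almost sure convergence on globally orderable manifolds; see also \cite{NWZ2} for recurrence on homogeneous spaces. The absence of closed conal curves excludes attractive limit cycles. In the second situation limit cycles are allowed, at the price of hypotheses on the dynamics, such as a vector field inside the cone or a bounded linearization \cite{FS,Forni2015}. Mostajeran and Sepulchre \cite{MS1,MS2} develop that approach for invariant cone fields on Lie groups and homogeneous spaces, with applications to consensus. An earlier instance is the analysis of cooperative chains on cylinders in \cite{BM}.

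The present paper asks which cone fields force simple behavior by themselves. Some restriction is needed, since an Anosov flow can be strictly differentially positive (Section \ref{sec:nutshell}). That example says nothing, however, about a cone field prescribed by the application, such as an invariant cone field on a group of rigid motions.

The main contribution is a dichotomy for homogeneous cone fields on manifolds of dimension at least five whose fundamental group has subexponential growth. This class includes every left-invariant cone field on a connected Lie group of that dimension. If no conal loop is contractible, the conjecture holds, and connecting arcs can be dropped from its statement. If one conal loop is contractible, the cone field is contracted, over a uniform time horizon, by a flow in a neighborhood of a hyperbolic strange attractor. For smooth strictly convex cones the contraction holds at every instant, as required in \cite{FS}. Each half of the dichotomy comes from a theorem on cone fields without symmetry, and the first half holds in every dimension.

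Section \ref{sec:nutshell} presents the mechanism on three examples. Sections \ref{sec:prelim} and \ref{sec:loops} fix the assumptions and introduce conal loops. Section \ref{sec:limit} states the main results, and Section \ref{sec:lie} turns them into an algebraic test on Lie groups. All proofs are collected in the appendix.

\section{Conal loops in a nutshell}
\label{sec:nutshell}

A differentially positive flow maps conal curves to conal curves. Sensitive dependence on initial conditions makes their length grow exponentially, while their points move at bounded speed. The question is whether the cone field has room for such curves.

The first example is a constant cone on a cylinder, as for the damped pendulum of \cite{FS}. Closed conal curves exist, but they all wind around the cylinder. After unwrapping, the length of a conal curve is comparable to the distance between its endpoints. It therefore grows at most linearly along the flow. This allows limit cycles and rules out strange attractors.

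The second example is the family of cone fields on $\real^5$
\begin{equation}
\label{eq:twist}
\delta x_5+a(x_1\delta x_2-x_2\delta x_1)\ \ge\ \sqrt{\delta x_1^2+\dots+\delta x_4^2}\, .
\end{equation}
Each is invariant under a transitive group, generated by the translations in $x_3,x_4,x_5$ and the maps $(x_1,x_2,x_5)\mapsto(x_1+p,\,x_2+q,\,x_5-apx_2+aqx_1)$. For $a=0$ the cone is constant and the theory of monotone systems applies. For $a\neq0$, a circle of radius larger than $1/|a|$ around the origin of the $(x_1,x_2)$-plane is conal, and it is contractible. Copies of such a loop can be created by deformation inside a long conal curve, until the curve has doubled. A flow that repeats this deformation has a solenoid attractor. Thus every nonzero twist $a$ destroys almost sure convergence.

The third example is the suspension of a hyperbolic automorphism of the two-torus with positive eigenvalues. In an invariant frame, the linearization expands $\delta u$, contracts $\delta s$ and preserves the flow component $\delta t$. It contracts the cone $\delta u\ge\sqrt{\delta s^2+\delta t^2}$, yet almost every trajectory is dense. No conal loop is contractible here, because the unstable coordinate increases along conal curves of the universal cover. The room for long curves comes from the exponential growth of the fundamental group.

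The results below show that, for homogeneous cone fields, the last two examples exhibit the only two ways in which the conjecture can fail.

\section{Preliminaries and standing assumptions}
\label{sec:prelim}

The state space $\X$ is a connected smooth manifold of dimension $n$, with a Riemannian metric. ``Almost every'' refers to volume, and $\Sone=\real/\mathbb{Z}$. A group has \emph{subexponential growth} if, for every finite subset, the words of length at most $j$ in that subset represent $e^{o(j)}$ elements. Abelian and nilpotent groups, and their finite extensions, have this property.

A \emph{cone field} $\K$ assigns to each $x$ a closed, convex, pointed cone $\K(x)\subset T_x\X$ with nonempty interior, continuously in $x$. We write $u\le v$ for $v-u\in\K(x)$. The cone field is \emph{round} if it is smooth and strictly convex in the following sense. Its nonzero vectors are given by $k(x,v)\ge0$, where $k$ is smooth for $v\ne0$, positively homogeneous in $v$, and $\partial_vk\neq0$ where $k=0$. Moreover, each supporting hyperplane at a nonzero vector meets the cone in a single ray. Quadratic cone fields such as \eqref{eq:twist} are round.

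A \emph{system} is an equation $\dot x=f(x)$ of class $C^2$ on a nonempty open set $\U\subseteq\X$, such that every forward trajectory has compact closure in $\U$. Its flow is $\psi_t$. The case $\U=\X$ is the setting of the conjecture in \cite{FS}. Forward invariant regions are the setting of \cite{Forni2015,MS1,MS2}.

\begin{definition}
\label{def:sdp}
A system is \emph{eventually strictly differentially positive} if there is $T>0$ such that
\begin{equation}
\label{eq:sdp}
\partial\psi_t(x)\big(\K(x)\setminus\{0\}\big)\subset\intr\K(\psi_t(x))
\end{equation}
for all $x\in\U$ and $t\ge T$. It is \emph{strictly differentially positive} if, in addition, $\partial\psi_t(x)\K(x)\subseteq\K(\psi_t(x))$ for all $t\ge0$.
\end{definition}

The definition in \cite{FS} also asks that \eqref{eq:sdp} be uniform in $x$. Our convergence results do not need this. In our constructions the inclusion is uniform by compactness.

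A \emph{hyperbolic limit cycle} is a periodic orbit whose nontrivial Floquet multipliers have modulus less than one. A \emph{solenoid attractor} is a hyperbolic attractor of the flow whose return map is conjugate to the Smale--Williams solenoid \cite{Williams}. It is transitive, has positive entropy, and contains no fixed point. By \cite{BR}, it is the $\omega$-limit set of almost every point of its basin.

\section{Conal loops, conal homotopies,\\ homogeneous cone fields}
\label{sec:loops}

A \emph{conal loop} is a smooth curve $\gamma:\Sone\to\X$ with $\dot\gamma(s)\in\intr\K(\gamma(s))$ for all $s$. Two conal loops are \emph{conally homotopic} if they are joined by a smooth family of conal loops, with no fixed base point. These are the closed timelike curves and timelike homotopies of Lorentzian geometry \cite{Galloway}. The homology of cycles directed by a cone field was studied by Sullivan \cite{Sullivan}.

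Corners are harmless. Consider a loop, or a continuous family of loops, that is piecewise $C^1$ with velocities in a compact subset of $\intr\K$. Embed $\X$ in a Euclidean space, mollify, and project back. The new velocities are close to averages of nearby old ones, so they lie in $\intr\K$ by convexity.

\begin{definition}
Write $\gamma^j(s):=\gamma(js)$. A \emph{doubling loop} is a conal loop $\gamma$ that is conally homotopic to $\gamma^2$.
\end{definition}

A cone field is \emph{homogeneous} if its lift to the universal cover is invariant under a transitive action of a connected Lie group. This covers left-invariant cone fields on a connected Lie group $G$, their quotients by discrete subgroups, and invariant cone fields on spaces $G/H$.

\begin{lemma}
\label{lem:doubling}
A homogeneous cone field with a contractible conal loop has a doubling loop.
\end{lemma}

\section{Limit sets of\\ differentially positive systems}
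\label{sec:limit}

\subsection{A dichotomy for homogeneous cone fields}

\begin{theorem}
\label{thm:main}
Let $\K$ be a homogeneous cone field on a manifold $\X$ of dimension $n\ge5$ whose fundamental group has subexponential growth.
\begin{itemize}
\item[(i)] Suppose that no conal loop is contractible. Then almost every trajectory of every eventually strictly differentially positive system converges to a fixed point or to a hyperbolic limit cycle.
\item[(ii)] Suppose that some conal loop is contractible. Then there is a smooth, eventually strictly differentially positive system on an open set $\U\subseteq\X$ such that $\omega(x)$ is a solenoid attractor for almost every $x\in\U$. If $\K$ is round, the system can be chosen strictly differentially positive.
\end{itemize}
\end{theorem}

For round cone fields in this class, the conjecture therefore holds on all forward invariant regions if and only if no conal loop is contractible. The next two subsections treat the two cases without homogeneity.

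\subsection{Cone fields that force simple attractors}
\label{sec:simple}

\begin{theorem}
\label{thm:simple}
Let $\K$ be any cone field on a manifold $\X$ of any dimension. Suppose that $\pi_1(\X)$ has a normal subgroup $\Pi$ that contains the class of no conal loop, and that $\pi_1(\X)/\Pi$ has subexponential growth. Then almost every trajectory of every eventually strictly differentially positive system converges to a fixed point or to a hyperbolic limit cycle.
\end{theorem}

Fixed points need not be isolated or hyperbolic, and they may coexist with limit cycles. Taking for $\Pi$ the commutator subgroup removes all assumptions on the topology of $\X$.

\begin{corollary}
\label{cor:homology}
The conclusion of Theorem \ref{thm:simple} holds if no conal loop is null-homologous. In particular, it holds if some closed one-form is positive on $\intr\K$.
\end{corollary}

The corollary applies to every constant cone on $\mathbb{T}^p\times\real^q$. With the form $d\vartheta$, it applies to the pendulum and to the rotating cone fields of the oscillators in \cite{FS}. The limit cycles obtained in the proof are conal loops, up to orientation. In the absence of conal loops one thus recovers almost sure convergence to fixed points, as in \cite{Hirsch1985,Forni2015,NWZ}. The third example of Section \ref{sec:nutshell} shows that the growth assumption cannot be dropped from Theorems \ref{thm:main} and \ref{thm:simple}.

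\subsection{Cone fields that admit strange attractors}
\label{sec:strange}

\begin{theorem}
\label{thm:strange}
Let $\K$ be any cone field with a doubling loop on a manifold $\X$ of dimension $n\ge5$. Then there is a smooth, eventually strictly differentially positive system on a relatively compact open set $\U$ that contains a solenoid attractor and lies in its basin. If $\K$ is round, the system can be chosen strictly differentially positive.
\end{theorem}

The attractor follows the annulus swept by the homotopy from $\gamma$ to $\gamma^2$. The difficulty is that the cone field is prescribed. Its aperture relative to the annulus can vary by a large factor, whereas one passage stretches curves only by a factor of two. The proof superimposes a small fast circular motion on the homotopy, in the spirit of the corrugations of \cite{Gromov}. An averaging argument then spreads the factor of two over the whole annulus, so that both boundary rays of the cone move inward at every instant.

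\section{Extended example:\\ invariant cone fields on Lie groups}
\label{sec:lie}

Let $G$ be a connected Lie group with Lie algebra $\g$. A closed, convex, pointed cone $W\subset\g$ with nonempty interior defines a left-invariant cone field. The group $\pi_1(G)$ is abelian, so Theorem \ref{thm:main} applies whenever $\dim G\ge5$. Contractible conal loops are detected by controllability, and a theorem of Lawson \cite{Lawson} gives the following test.

\begin{corollary}
\label{cor:lie}
Let $\dim G\ge5$ and suppose that the Levi factor of $\g$ is compact or zero. Case (i) of Theorem \ref{thm:main} occurs if some subalgebra of codimension one is disjoint from $\intr W$, and case (ii) occurs otherwise. If every $\operatorname{ad}\xi$, $\xi\in\g$, has its spectrum on the imaginary axis, the assumption on the Levi factor holds and case (i) occurs exactly when
\begin{equation}
\label{eq:test}
\intr W\cap[\g,\g]=\emptyset .
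\end{equation}
\end{corollary}

The spectral condition holds for compact groups, nilpotent groups, groups of rigid motions, and their products.

On a torus, $[\g,\g]=0$, and every invariant cone field forces simple behavior. For $N\ge2$ vehicles in the plane, $G=SE(2)^N$ and $[\g,\g]$ consists of the translations. Then \eqref{eq:test} asks that some nonzero linear combination of the heading variations be nonnegative on $W$.

In three-dimensional space the answer is reversed. For $SE(3)$, and for the space $SO(3)^N$ of $N\ge2$ attitudes, $[\g,\g]=\g$. Every round invariant cone field on these groups admits a strictly differentially positive system, on some region, with a strange attractor. Convergence theorems on such regions, like those of \cite{MS1,MS2}, therefore need a hypothesis beyond differential positivity.

\section{Conclusions}

The paper shows that the homotopy of conal loops determines whether a homogeneous cone field forces simple asymptotic behavior, in dimension at least five and under subexponential growth of the fundamental group. The positive result extends almost sure convergence from monotone systems to systems with limit cycles, by a condition on the cone field only.

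Three questions remain open on the negative side. The construction uses general position and does not cover dimensions three and four, in particular $SO(3)$. For polyhedral cones it gives positivity over a uniform horizon only. Finally, its systems are differentially positive near the attractor, and it does not determine when they can be made so on all of $\X$.

\appendix

\subsection{Proofs of Section \ref{sec:loops}}

\begin{proofof}{Lemma \ref{lem:doubling}}
A contractible loop lifts to the universal cover, and conal homotopies project. So assume that $\X$ is simply connected and that $G$ acts transitively, preserving $\K$. Let $\gamma$ be a conal loop and $o=\gamma(0)$. Extend $\gamma$ to a disc and lift the disc through the fiber bundle $G\to\X$, $g\mapsto g\cdot o$. This gives a smooth family of loops $g_r:\Sone\to G$, $r\in[0,1]$, with $g_0\equiv\mathrm{id}$, $g_1(0)=\mathrm{id}$ and $g_1(a)\cdot o=\gamma(a)$.

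Put $\Theta_r(a,b)=g_r(a)\cdot\gamma(b)$. By invariance, $\partial_b\Theta_r\in\intr\K$. By compactness there is an integer $J\ge1$ such that
\begin{equation}
\label{eq:steep}
c\,\partial_a\Theta_r+j\,\partial_b\Theta_r\in\intr\K
\end{equation}
for all $c,r\in[0,1]$ and $j\ge J$. Fix such an integer $j$. The loops $s\mapsto\Theta_r(s,js)$ are conal, and they join $\gamma^j$ to $s\mapsto\Theta_1(s,js)$.

Next, for $c\in[0,1]$, take the image under $\Theta_1$ of the broken line from $(0,0)$ to $(c,0)$ to $(1,j)$. The first piece is conal because $\Theta_1(a,0)=\gamma(a)$. The second is conal by \eqref{eq:steep}. For $c=0$ this is the loop $\Theta_1(s,js)$, and for $c=1$ it is $\gamma$ followed by $\gamma^j$. After smoothing corners, $\gamma^j$ is conally homotopic to $\gamma^{j+1}$. This holds for every $j\ge J$, so $\gamma^J$ is conally homotopic to $\gamma^{2J}$.
\end{proofof}

\subsection{Proofs of Section \ref{sec:simple}}

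Fix an eventually strictly differentially positive system, with horizon $T$. For $v\in T_x\X$ write $v_t=\partial\psi_t(x)v$, and note that $f(x)_t=f(\psi_t(x))$. The first lemma is a form of the Birkhoff--Hopf contraction \cite{Birkhoff,Hopf}; compare \cite[Theorem 2]{FS}.

\begin{lemma}
\label{lem:contraction}
For each compact $B\subset\U$ there are $c,\lambda>0$ with the following properties. Let $w\in\intr\K(x)$ and $-aw\le v\le aw$.
\begin{itemize}
\item[(a)] $|v_t|\le ca|w_t|$ as long as the trajectory of $x$ stays in $B$.
\item[(b)] If it stays in $B$ forever, there is $b\in[-a,a]$, depending continuously on such triples $(x,w,v)$, for which
\[
|v_t-bw_t|\le ca\,e^{-\lambda t}|w_t| ,\qquad t\ge0 .
\]
If $b\ne0$, then $bv_t\in\intr\K$ for some $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:contraction}}
Compactness gives two uniform facts over $B$. First, $-u\le v\le u$ implies $|v|\le c_1|u|$, since the cones are pointed. Second, by \eqref{eq:sdp} there is $\epsilon\in(0,1)$ such that $u_T\ge\epsilon u'_T$ whenever $u,u'\in\K(x)$ and $|u|\ge|u'|/2$.

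Let $[m_j,M_j]$ be the smallest interval such that $m_jw_{jT}\le v_{jT}\le M_jw_{jT}$. These intervals are nested in $[-a,a]$. The vectors $M_jw_{jT}-v_{jT}$ and $v_{jT}-m_jw_{jT}$ lie in the cone and add up to $u'=(M_j-m_j)w_{jT}$. One of them has norm at least $|u'|/2$. Hence
\[
M_{j+1}-m_{j+1}\le(1-\epsilon)(M_j-m_j).
\]
In case (b) let $b$ be the common limit of $m_j$ and $M_j$. It is a locally uniform limit of continuous functions. The first fact gives both estimates at the times $jT$. They extend to all times because $\partial\psi_t$ and its inverse are bounded over $B$ for $0\le t\le T$. If $b>0$, then $m_j>0$ for large $j$, so $v_{jT}\in\intr\K$. The case $b<0$ is symmetric.
\end{proofof}

The next lemma is the only place where topology enters.

\begin{lemma}
\label{lem:length}
Under the assumptions of Theorem \ref{thm:simple}, let $B\subset\U$ be compact and let $C$ be the set of points whose forward trajectory stays in $B$. For every smooth arc $\gamma:[0,1]\to\U$ with $\dot\gamma\in\intr\K$,
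\[
\int_{\{s\,:\,\gamma(s)\in C\}}|\dot\gamma(s)_t|\,ds\ \le\ e^{o(t)}\qquad\text{as }t\to\infty .
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:length}}
Let $\tilde\X$ be the covering with deck group $\Delta=\pi_1(\X)/\Pi$. It has no conal loop. On the open set $\psi_T(\U)$, the image of $\K$ under $\partial\psi_T$ is a cone field $\mathcal R$ with $\mathcal R\setminus\{0\}\subset\intr\K$. For $t\ge2T$ the curve $\psi_t\circ\gamma$ is tangent to $\mathcal R$.

\textbf{1)} \underline{No return}: every $p\in\psi_T(B)$ has a neighborhood $V$ such that lifted curves tangent to $\mathcal R$ spend a bounded length in each lift of $V$.

To see this, take a coordinate ball around $p$ and constant closed convex cones $K_1,K_2$ such that, on the ball, $\mathcal R\subseteq K_1$, $K_1\setminus\{0\}\subset\intr K_2$ and $K_2\setminus\{0\}\subset\intr\K$. Let $\ell$ be a third of the radius. Follow a curve tangent to $\mathcal R$, starting near $p$, for Euclidean length $\ell$, up to a point $q$. Its displacement lies in $K_1$ and has norm at least a fixed multiple of $\ell$. So if the curve starts in a sufficiently small ball $V$ around $p$, then $q-y\in K_2\setminus\{0\}$ for every $y\in V$. Suppose that the lifted curve returned, after $q$, to a point $y$ of the same lift of $V$. The segment from $y$ to $q$ would then close a conal loop in $\tilde\X$, which is impossible.

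\textbf{2)} \underline{Counting}: cover $\psi_T(B)$ by finitely many such balls $V_i$ and fix lifts $\tilde V_i$. Let $S$ be the finite set of $g\in\Delta$ such that $g\tilde V_i$ meets $\tilde V_j$ for some $i,j$. After time $T$, trajectories from $C$ stay in $\psi_T(B)$ and have bounded speed. By the Lebesgue number lemma, a lifted trajectory that lies in $g\tilde V_i$ at time $T$ lies at time $t$ in some $gg'\tilde V_j$, where $g'$ is a word of length $O(t)$ in $S$. A lift of $\psi_T\circ\gamma$ is compact and meets finitely many sets $g\tilde V_i$. Hence, on the corresponding lift of $\psi_t\circ\gamma$, the points with $\gamma(s)\in C$ lie in $e^{o(t)}$ such sets. By \textbf{1)}, each contributes a bounded length.
\end{proofof}

\begin{lemma}
\label{lem:ordered}
If $f(x)$ or $-f(x)$ belongs to $\intr\K(x)$, the trajectory of $x$ converges to a fixed point or to a hyperbolic limit cycle.
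\end{lemma}

\begin{proofof}{Lemma \ref{lem:ordered}}
Let $\sigma f(x)\in\intr\K(x)$ with $\sigma=\pm1$, and write $x(t)=\psi_t(x)$. Then $\sigma f\in\K$ at $x(t)$ for $t\ge T$, and hence on $\omega(x)$. Let $B\subset\U$ be a compact neighborhood of $\omega(x)$.

\textbf{1)} Suppose that $f(p)\ne0$ for some $p\in\omega(x)$. Since $p\in\psi_T(\omega(x))$, we have $\sigma f\in\intr\K$ on a closed coordinate ball $V$ around $p$. Lemma \ref{lem:contraction}(a), with $w=\sigma f$, bounds $\|\partial\psi_t\|$ on $V$ by a constant as long as the images of $V$ stay in $B$. The trajectory of $p$ stays in $\omega(x)$. After shrinking $V$, it follows that $\psi_t(V)\subset B$ for all $t\ge0$.

Take $t_1<t_2$ with $x(t_1),x(t_2)\in V$, and join these points by a segment $y(r)$, $r\in[0,1]$. Lemma \ref{lem:contraction}(b) gives a continuous function $b(r)$, bounded independently of $t_1,t_2$, such that
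\[
\partial\psi_t(y(r))\big[y'(r)-b(r)f(y(r))\big]=O(e^{-\lambda t})
\]
uniformly in $r$. Put $\tau(r)=-\int_0^rb$. Then
\[
\tfrac{d}{dr}\,\psi_{t+\tau(r)}(y(r))=O(e^{-\lambda t}).
\]
Choose $t_2-t_1$ so large that $P=t_2-t_1+\tau(1)>0$. Integration in $r$ shows that the distance from $x(t)$ to $x(t+P)$ is $O(e^{-\lambda t})$. Thus $x(jP)$ converges to a point fixed by $\psi_P$, whose orbit is $\omega(x)$. This orbit contains $p$, so it is not a fixed point. By Lemma \ref{lem:contraction}(b), every tangent vector at $p$ decays exponentially modulo $f$. The orbit is therefore a hyperbolic limit cycle.

\textbf{2)} Suppose that $\omega(x)$ consists of fixed points. At each $p\in\omega(x)$, the Perron--Frobenius theorem applies to $e^{T\partial f(p)}$. Hence $\partial f(p)$ has a simple real eigenvalue $\mu(p)$ that exceeds the real parts of the others.

Assume that $\mu>0$ on all of $\omega(x)$. By compactness there is a multiple $T'$ of $T$ such that $|v_{T'}|\ge3|v|$ for all $v\in\K(p)$, $p\in\omega(x)$. Then $|f(x(t+T'))|\ge2|f(x(t))|>0$ for all large $t$, which contradicts boundedness. So $\mu(p)\le0$ for some $p\in\omega(x)$.

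If $\mu(p)<0$, then $p$ is a sink and $x(t)\to p$. If $\mu(p)=0$, the fixed points near $p$ lie on a one-dimensional center manifold. Suppose that $\omega(x)\ne\{p\}$. Being compact and connected, $\omega(x)$ contains arcs of this curve arbitrarily close to $p$. Along such an arc, $n-1$ eigenvalues have negative real part. A neighborhood of an interior point of the arc is then foliated by the stable manifolds of its fixed points \cite{HPS}. The trajectory enters this neighborhood, so it converges to a single point, a contradiction.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:simple}}
The set $\U$ is a countable union of sets $C$ as in Lemma \ref{lem:length}. Fix one, and take a chart in which some constant vector $w$ lies in $\intr\K$. Apply Lemma \ref{lem:length} to the segments parallel to $w$. For every $\epsilon>0$, the sum $\sum_{j\in\mathbb N}e^{-\epsilon j}|w_j|$ is integrable over the part of each segment that lies in $C$. By Fubini's theorem,
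\begin{equation}
\label{eq:subexp}
\limsup_{t\to\infty}\tfrac1t\log|\partial\psi_t(x)w|\le0
\end{equation}
for almost every $x\in C$ in the chart.

Take such an $x$. If $f(\psi_t(x))\in\pm\intr\K$ for some $t\ge0$, Lemma \ref{lem:ordered} applies. Otherwise Lemma \ref{lem:contraction}(b) holds for $v=f(x)$ with $b=0$. With \eqref{eq:subexp}, it shows that $|f(\psi_t(x))|$ decays exponentially. The trajectory then has finite length and converges to a fixed point.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:homology}}
The quotient of $\pi_1(\X)$ by its commutator subgroup is the abelian group $H_1(\X;\mathbb Z)$. A closed form that is positive on $\intr\K$ has positive integral over every conal loop.
\end{proofof}

\subsection{Proofs of Section \ref{sec:strange}}

For a round cone field, call a vector field \emph{inward} at $x$ if $\dot k>0$ along the linearized flow at every nonzero $v\in\bd\K(x)$. This is the strict form of the test in \cite[Remark 1]{FS}. A system that is inward everywhere satisfies \eqref{eq:sdp} for all $t>0$. On compact sets, inwardness persists under $C^1$-small changes of the vector field and of $k$.

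\begin{proofof}{Theorem \ref{thm:strange}}
We construct a flow on an immersed annulus, extend it to a tube, and embed the tube with its end inside its entrance.

\textbf{1)} \underline{A corrugated annulus}: perturb the doubling loop $\gamma$ so that it is embedded. Let $\Gamma(s,u)$ be a conal homotopy, defined for $u$ in a neighborhood of $[0,1]$, equal to $\gamma(s)$ for $u$ near $0$ and to $\gamma(2s)$ for $u$ near $1$. We call an object on the annulus \emph{matched} if, near the terminal circle, it is the pull-back of its values near the initial circle by the double covering $(s,1+u)\mapsto(2s,u)$.

Let $\varphi$ be a smooth one-form that is positive on $\K\setminus\{0\}$, and let $H=\ker\varphi$. Choose an orthonormal pair $Y_1,Y_2\in H$ along $\gamma$, and pull it back to the terminal circle. The space of orthonormal pairs in $\real^{n-1}$ is simply connected for $n\ge5$. So the pair extends to matched fields $Y_1(s,u),Y_2(s,u)$ along $\Gamma$. For small $\rho>0$ with $L:=\rho^{-2}\in2\pi\mathbb N$, define
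\begin{equation}
\label{eq:iota}
\iota(s,t)=\exp_{\Gamma(s,u)}\big(\rho\cos\theta\,Y_1+\rho\sin\theta\,Y_2\big)
\end{equation}
on $A=\Sone\times[-1,L+1]$, where $u=\rho^2t$ and $\theta=t$. From now on $t$ is a coordinate on $A$. We have $\iota(s,L+t)=\iota(2s,t)$ for $|t|\le1$.

The vectors $\partial_s\iota$ and $\rho^{-1}\partial_t\iota$ are smooth functions of $(s,u,\theta,\rho)$, including at $\rho=0$. There they equal $\partial_s\Gamma\in\intr\K$ and $-\sin\theta\,Y_1+\cos\theta\,Y_2\in H$. For small $\rho$, the map $\iota$ is therefore an immersion with $\partial_s\iota\in\intr\K$.

\textbf{2)} \underline{The flow on the annulus}: if $\K$ is not round, let $f_0=\partial_t$. In the rest of this step, $\K$ is round.

The cone induced on $A$ is bounded by two rays, spanned by $\ell_\pm=\pm(V_\pm\partial_s+\partial_t)$. By the implicit function theorem, $V_\pm=\rho\,v_\pm(s,u,\theta,\rho)$ with $v_\pm$ smooth. Applying $\varphi$ at $\rho=0$ gives $v_+>0>v_-$.

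We claim that, for small $\rho$ and for each sign, there is a smooth function $m>0$ on $A$ such that $\alpha=m\,(ds-V\,dt)$ is matched and
\begin{equation}
\label{eq:Q}
d\alpha=Q\,dt\wedge ds,\qquad Q=\partial_tm+\partial_s(mV)>0 .
\end{equation}
(Pairs of forms of this kind characterize three-dimensional Anosov flows \cite{Mitsumatsu}.) Write $v=v_0+\rho v_1+O(\rho^2)$, and seek
\[
m=m_0(s,u)+\rho\,m_1(s,u,\theta)+\rho^2m_2(s,u,\theta).
\]
Since $\partial_t=\partial_\theta+\rho^2\partial_u$,
\begin{align*}
Q={}&\rho\,[\partial_\theta m_1+\partial_s(m_0v_0)]\\
&+\rho^2[\partial_\theta m_2+\partial_um_0+\partial_s(m_1v_0+m_0v_1)]+O(\rho^3).
\end{align*}
Let a bar denote the average over $\theta$. The function $\bar v_0$ does not vanish. Set
\[
m_0=2^u\,|\bar v_0|^{-1}\Big/\int_\Sone|\bar v_0|^{-1}ds .
\]
Then $m_0\bar v_0$ is independent of $s$. So $\partial_\theta\tilde m=-\partial_s(m_0v_0)$ has a unique periodic solution $\tilde m$ with zero $\theta$-average. Because $\int m_0\,ds=2^u$, the equation
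\[
\partial_sh=(\log2)\,m_0-\partial_um_0-\partial_s\,\overline{(\tilde mv_0+m_0v_1)}
\]
has a unique solution $h(s,u)$ with zero $s$-average. Put $m_1=\tilde m+h/\bar v_0$. The first bracket in $Q$ vanishes, and the second has $\theta$-average $(\log2)m_0$. There is thus a unique $m_2$ with zero $\theta$-average that makes the second bracket equal to $(\log2)m_0$. We obtain
\[
Q=\rho^2(\log2)\,m_0+O(\rho^3)>0 .
\]
Near the ends, $v(s,1+u,\cdot)=\frac12v(2s,u,\cdot)$. The formula for $m_0$ and the uniqueness of $\tilde m,h,m_2$ give $m(s,1+u,\cdot)=2m(2s,u,\cdot)$. Hence $\alpha$ is matched, and the claim follows.

Fix $\rho$. The induced cone is $\{\alpha_+\ge0,\ \alpha_-\ge0\}$. Define the matched vector field $f_0$ by
\[
\alpha_+(f_0)=-1,\qquad\alpha_-(f_0)=1 .
\]
Then $(V_+-V_-)\,dt(f_0)=1/m_++1/m_->0$. Since $\alpha_\pm(f_0)$ are constant, Cartan's formula gives
\[
(\mathcal L_{f_0}\alpha_\pm)(\ell_\pm)=d\alpha_\pm(f_0,\ell_\pm)=Q_\pm/m_\pm>0 .
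\]
So $f_0$ is inward for the induced cone field.

Let $R:\Sone\to\Sone$ be the passage map of $f_0$ from $t=0$ to $t=L$, followed by $s\mapsto2s$. It has degree two. The matched form $\beta=\alpha_++\alpha_-$ vanishes on $f_0$ and is positive on $\partial_s$. The same is true of $\mathcal L_{f_0}\beta=d\beta(f_0,\cdot)$, which is therefore a positive multiple of $\beta$. Thus $R$ uniformly expands the length $\int\beta$. In the non-round case $R(s)=2s$ is expanding as well.

\textbf{3)} \underline{Extension to a tube}: choose a matched complement $E$ of the tangent planes of $\iota$ as follows. In the round case, let $\xi_\pm$ be the supporting covectors of $\K$ at $\ell_\pm$, and take $E=\ker\xi_+\cap\ker\xi_-$. Otherwise let $E$ consist of the vectors of $H$ orthogonal to $\partial_t\iota$. In that case the hyperplane $E\oplus\real\,\partial_t\iota$ is close to $H$ for small $\rho$, and meets $\K$ only at $0$.

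The map $I(s,t,z)=\exp_{\iota(s,t)}z$, $z\in E$, is a local diffeomorphism on a compact tube around the zero section. Pull $\K$ back to the tube. Let $F_0$ be the horizontal lift of $f_0$ for the metric connection induced on $E$, and put
\[
F=F_0-\Lambda\,z\cdot\partial_z .
\]
This field is matched, projects to $f_0$, and contracts $|z|$ at rate $\Lambda$.

In the round case, $F$ is inward along the zero section for large $\Lambda$. Indeed, let $P$ be the projection on $TA$ along $E$. It maps $\K$ into $\K$, because $\xi_\pm(Pv)=\xi_\pm(v)$. For a unit vector $v\in\bd\K$, with supporting covector $\xi_v=\partial_vk$, we have
\[
\dot k=\dot k_0(v)+\Lambda\,\xi_v(Pv),
\]
where $\dot k_0$ is the rate for $F_0$, and $\xi_v(Pv)\ge0$. By strict convexity, $\xi_v(Pv)=0$ forces $Pv$ to be a multiple of $v$. Also $Pv\ne0$, since $\xi_+$ and $\xi_-$ vanish on different rays of $\K$. So equality occurs only on the rays of $\ell_\pm$, where $\dot k_0>0$ by \textbf{2)}. Compactness gives $\dot k>0$ for large $\Lambda$.

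In both cases, fix $\Lambda$ large enough that, in addition, $|z|$ is divided by at least $10$ between $t=0$ and $t=L/2$. Then shrink the tube so that $F$ is inward on all of it in the round case.

\textbf{4)} \underline{Embedding}: the bundle $E$ is trivial near $t=0$, because a loop homotopic to its double preserves orientation. Choose an orthonormal trivialization there, and use its pull-back near $t=L$. For small $\delta$, and on a thinner tube, $I$ restricts to a chart $\Xi$ on $|t|\le3\delta$, and $I(s,L+t,z)=\Xi(2s,t,z)$. Put
\[
\nu(s)=(\cos2\pi s,\ \sin2\pi s,\ 0,\dots,0),
\]
so that $\nu(s+\frac12)=-\nu(s)$.

The field $F$ is linear in $z$. Its pull-back by the map $(s,L+t,z)\mapsto(2s,t,z+\kappa\nu(s))$ is therefore $F+\kappa Z$, where $Z$ is vertical and independent of $z$ and $\kappa$. Fix $\delta'<\delta/2$ so small that $\max|Z|$, multiplied by the longest time needed to cross $[L-\delta',L]$, is at most $1/10$.

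We now make two arbitrarily $C^2$-small changes to $I$, keeping $F$ fixed. They preserve the open conditions obtained above. First, replace $I(s,L+t,z)$ by $\Xi(2s,t,z+\chi(t)\nu(s))$. Here $\chi\ge0$ is positive on $[-2\delta,-\delta')$ and vanishes for $t\ge-\delta'$ and near $t=-3\delta$. Second, perturb $I$ over $\delta<t<L-\delta$ so that no point of this part of the zero section is a double point of the zero section. This is possible by general position, since $2+2<n$. Over $0\le t\le L$, the only remaining double points of the zero section are
\begin{equation}
\label{eq:double}
\begin{aligned}
&(s,t)\sim(s+\tfrac12,t)\quad\text{for }L-\delta'\le t\le L,\\
&(s,L)\sim(2s,0).
\end{aligned}
\end{equation}

Finally, introduce a small parameter $\kappa>0$. Take cutoff functions $\eta_1,\eta_2$ that increase from $0$ to $1$ on $[-\delta,-\delta/2]$ and on $[-\delta',-\delta'/2]$, respectively. For $t\ge-\delta$ set
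\begin{align*}
I_\kappa(s,L+t,z)&=\Xi\big(2s,\,t,\,z+(\chi(t)+\kappa\eta_1(t))\nu(s)\big),\\
F_\kappa(s,L+t,z)&=F+\kappa\,\eta_2(t)Z,
\end{align*}
and let $I_\kappa=I$, $F_\kappa=F$ elsewhere. These converge smoothly to $I$ and $F$ as $\kappa\to0$. Near both $t=0$ and $t=L$, the map $I_\kappa$ carries $F_\kappa$ to the same field $\Xi_*F$.

Let $D=\{t=0,\ |z|\le2\kappa\}$, and let $\mathcal T$ be the union of the trajectories of $F_\kappa$ from $D$ up to $t=L$. On $\mathcal T$ we have $|z|\le2\kappa$, and
\begin{equation}
\label{eq:thin}
|z|\le\tfrac{\kappa}{5}+\tfrac{\kappa}{10}<\tfrac\kappa2\qquad\text{for }t\ge L/2 .
\end{equation}
For small $\kappa$, the map $I_\kappa$ is injective on $\mathcal T\cap\{t<L\}$. Otherwise, along a sequence $\kappa\to0$, pairs of distinct points with equal images would converge to a pair on the zero section. The limit points are distinct because $I$ is a local diffeomorphism, so they are as in \eqref{eq:double}. In the first case, equality of the images gives $|z-z'|=2(\chi+\kappa)$, which contradicts \eqref{eq:thin}. In the second case, the two images have coordinates $t<0$ and $t\ge0$ in the chart $\Xi$, so they differ.

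By \eqref{eq:thin}, $I_\kappa$ maps $\mathcal T\cap\{t=L\}$ injectively into the relative interior of $\Xi(D)$. Hence $F_\kappa$ induces a vector field on the compact set $C=I_\kappa(\mathcal T)$. Near each point of $C$ it is the restriction of a smooth field, namely $\Xi_*F$ near $\Xi(D)$ and the local image of $F_\kappa$ elsewhere. A partition of unity extends it to a smooth field $f$ on $\X$, and $C$ is forward invariant.

\textbf{5)} \underline{The attractor and the cones}: the return map to $D$ has the form
\[
\Phi(s,z)=\big(R(s),\ M(s)z+\kappa\,\zeta(s)\big),\qquad\|M(s)\|\le\tfrac1{10}.
\]
It embeds the solid torus $D$ in its interior, contracts the fibers, and covers an expanding circle map of degree two. Its maximal invariant set is thus a Smale--Williams solenoid \cite{Williams}. The corresponding solenoid attractor of $f$ attracts all of $C$. It lies in $\U:=\intr C$, because $C$ contains a flow box on both sides of each point of $\Xi(\Phi(\intr D))$. So $f$ defines a system on $\U$.

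In the round case, $F_\kappa$ is inward on the tube for small $\kappa$, and the system is strictly differentially positive.

In the other case, split tangent vectors of the tube into horizontal components $\delta s,\delta t$ and a vertical component $\delta z$. By \textbf{3)}, for small $\kappa$ the vectors of the cone satisfy $|\delta t|+|\delta z|\le c\,\delta s$. The cone also contains in its interior all directions within a fixed angle of $\partial_s$. Since $f_0=\partial_t$, the component $\delta t$ is constant along the flow, while $\delta s$ is constant between returns and doubles at each return. The component $\delta z$ is contracted at rate $\Lambda$, with forcing and jumps of size $O(\kappa)(|\delta s|+|\delta t|)$, because $|z|=O(\kappa)$. After a bounded number of returns, every nonzero vector of the cone therefore stays within an angle $O(\kappa)$ of $\partial_s$. For small $\kappa$ this gives \eqref{eq:sdp}.
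\end{proofof}

\subsection{Proofs of the dichotomy and of Section \ref{sec:lie}}

\begin{proofof}{Theorem \ref{thm:main}}
Part (i) is Theorem \ref{thm:simple} with trivial $\Pi$. Part (ii) follows from Lemma \ref{lem:doubling}, Theorem \ref{thm:strange} and \cite{BR}.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:lie}}
Let $\tilde G$ be the universal cover of $G$, and let $S\subseteq\tilde G$ be the semigroup generated by $\exp(\intr W)$. A contractible conal loop exists if and only if $S=\tilde G$. Indeed, if $S=\tilde G$, the identity is a product of such exponentials, and the corresponding arcs form a conal loop in $\tilde G$ after smoothing. Conversely, a fine subdivision of a conal loop in $\tilde G$ writes the identity as a product of exponentials of small elements of $\intr W$. Varying one factor shows that $S$ contains a neighborhood of the identity, so $S=\tilde G$.

Lawson's theorem \cite{Lawson} (see also \cite{Sachkov}) concerns a simply connected Lie group whose quotient by its radical is compact, and a subset that generates its Lie algebra. It states that the forward one-parameter semigroups of this subset generate the whole group if and only if the subset lies in no half-space bounded by a subalgebra. The open convex cone $\intr W$ lies in such a half-space exactly when it is disjoint from the bounding subalgebra. This proves the first assertion.

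Now suppose that every $\operatorname{ad}\xi$ has imaginary spectrum. A noncompact Levi factor would produce a nonzero real eigenvalue, so there is none. If $\mathfrak h$ is a subalgebra of codimension one, each $\xi\in\mathfrak h$ acts on $\g/\mathfrak h$ by a real eigenvalue of $\operatorname{ad}\xi$, hence by zero. Thus $\mathfrak h$ is an ideal and contains $[\g,\g]$. Conversely, every hyperplane containing $[\g,\g]$ is a subalgebra. By separation of convex sets, one of these hyperplanes is disjoint from $\intr W$ if and only if \eqref{eq:test} holds.
\end{proofof}

\end{document}
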